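# Revealing intentions in General Lotto games: exact payoffs for symmetric valuations and sharp bounds for a weaker player

Claude

*Autonomous unpublished manuscript*

**Abstract.** A competitor that stations resources in public gives up unpredictability in return for a chance to deter its opponent. Paarporn, Chandan, Kovenock, Alizadeh and Marden modeled this trade-off by adding one round of public pre-commitments to the General Lotto game. For players who value the battlefields identically, they determined when *some* valuation vector makes pre-committing profitable. We solve that game for *every* valuation vector. We give the optimal payoff, as a supremum, and reduce the existence of an incentive to two explicit tests. The key fact is that pre-commitments the opponent can afford individually never help, even when it cannot afford them together. The optimal payoff is the same when the opponent's response is hidden. We then consider a weaker player, with budget ratio $\gamma<1$, under asymmetric valuations. It cannot gain if the players' relative valuations vary across battlefields by a factor of at most $1/\gamma$, and the constant $1$ cannot be raised uniformly in $\gamma$. Without this restriction, the supremum of its improvement factor over its best equilibrium is exactly $2/\gamma$.

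## I. Introduction

The operator of a networked system must often protect many assets with resources too scarce to secure them all. Game-theoretic models of this problem, such as the Colonel Blotto and General Lotto games, typically prescribe a random allocation. In practice many defenses are displayed openly, in the hope that the adversary will not contest them. An operator considering such a display needs to know which assets to choose, how much to place on them, and what it will gain.

Paarporn et al. [1], building on [2], proposed a three-stage General Lotto game for studying these decisions. Their main theorem describes when a display is profitable for some assignment of values to the assets. As they point out, it does not decide whether a display is profitable for a given assignment. This paper answers that question, finds the best payoff, and examines how far the conclusions survive when the players disagree about the values.

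### A. Background on General Lotto games

Players $A$ and $B$ have budgets $X_A,X_B>0$ and contest the battlefields $\mathcal B=\{1,\dots,n\}$. Battlefield $b$ is worth $v_{i,b}>0$ to player $i$. Simultaneously, each player chooses a random allocation in $\mathbb R^n_+$ whose expected total is within its budget. Each battlefield goes to the larger allocation, and a fair coin breaks ties. We call this the *nominal* game.

We write $\gamma=X_B/X_A$, and call $B$ *weaker* if $\gamma<1$. Valuations are *symmetric* if $v_{A,b}=v_{B,b}=:v_b$ for all $b$. A set in a subscript denotes a sum, so $v_{\mathcal S}=\sum_{b\in\mathcal S}v_b$.

### B. The model of public pre-commitments

We use the model of [1].

1. Player $B$ announces a set $\mathcal P\subseteq\mathcal B$ and binding amounts $\boldsymbol p=(p_b)_{b\in\mathcal P}$, with $p_b\ge0$ and $p_{\mathcal P}\le X_B$.
2. Player $A$ publicly *matches* a set $\mathcal M\subseteq\mathcal P$ with $p_{\mathcal M}\le X_A$ and wins those battlefields. It *withdraws* from $\mathcal P\setminus\mathcal M$, which $B$ wins.
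3. The General Lotto game is played on $\mathcal B\setminus\mathcal P$ with budgets $X_A-p_{\mathcal M}$ and $X_B-p_{\mathcal P}$.

Player $A$ chooses $\mathcal M$ to maximize its total payoff. Taking $\mathcal P=\varnothing$ gives the nominal game. We call an entry $p_b$ *forcing* if $p_b>X_A$.

### C. Overview of contributions

**Scenario 1 – Symmetric valuations.** The analysis in [1] merges the pre-committed battlefields into one, which changes the valuation vector. When the vector is fixed, $A$ faces a knapsack problem coupled to a Lotto game. Player $B$ might hope to exploit this, for example by setting several prices just above $X_A/2$ so that only one can be matched. We show that no such scheme helps.

**Result 1.** *With symmetric valuations, only forcing entries are useful. This yields the optimal payoff for every valuation vector (Theorem 2.1). An incentive exists exactly when $B$ profits from forcing either one battlefield or the $\lceil\gamma\rceil-1$ most valuable ones, within any limit imposed on the pre-committed value (Theorem 2.2).*

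The thresholds of [1, Thm. 2.1] follow by ranging over valuation vectors. We also settle, for symmetric valuations, the hidden-response variant left open in [1, footnote 3].

**Scenario 2 – Asymmetric valuations.** In [1] this scenario is studied on a one-parameter family of two-battlefield valuations. There, the numerically observed gain over the best equilibrium is usually at most 1%. We allow arbitrary positive valuations. Their disagreement is measured by

$$\kappa=\frac{\max_b r_b}{\min_b r_b},\qquad r_b=\frac{v_{B,b}}{v_{A,b}}.$$

**Result 2.** *A weaker player never gains if $\kappa\gamma\le1$, and the constant $1$ cannot be raised uniformly in $\gamma$ (Theorem 3.1). For every $\gamma<1$, there are three-battlefield games in which one pre-commitment raises its share of its total value from $\gamma/2$, in the unique equilibrium, to arbitrarily close to $1$. No larger gain is possible (Theorem 3.2).*

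### D. Related literature

Equilibria of General Lotto games were characterized by Hart [3] and, for asymmetric valuations, by Kovenock and Roberson [4]. See [5] for a recent survey. The works closest to ours are [2], which rules out single-battlefield gains for a weaker player under symmetric valuations, and [1]. The use of a forcing entry on one battlefield is due to [1].

Other work considers different ways of acting early or disclosing information. These include concessions [6], pre-allocations that can later be reinforced [7], [8], and observation of an opponent's allocation [9], [10]. Liu et al. [11] find unbounded first-mover gains in a different game, where battlefields are shared proportionally and the leader commits its whole allocation.

There is also a connection to fair division. If $B$ must spread its whole budget over $\mathcal P=\mathcal B$ and $\gamma\ge1$, the least payoff to which it can hold $A$ is the AnyPrice share of Babaioff, Ezra and Feige [12] with entitlement $1/\gamma$. Their truncated proportional share discounts large items in much the same way as our formula does. In Lemma 2.1 we borrow the classical knapsack device of splitting an overfull prefix into two feasible sets [13]. The new step is to account for the Lotto game that follows, so that the factor of two lost by that device does not take $A$ below its nominal payoff.

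## II. Optimal pre-commitments with symmetric valuations

This section determines the optimal payoff for a given vector $\boldsymbol v$ of total value $\phi=v_{\mathcal B}$.

### A. Primer on equilibrium payoffs

For $a,y\ge0$, define $L(0,0)=1/2$ and otherwise

$$L(a,y)=\begin{cases}\dfrac{a}{2y},& a\le y,\\[6pt] 1-\dfrac{y}{2a},& a>y.\end{cases}$$

**Fact 2.1** ([3], [4]). *With symmetric valuations, the General Lotto game is constant-sum and has an equilibrium. Player $i$'s equilibrium payoff is $\pi_i^{\rm nom}=\phi L(X_i,X_{-i})$.*

The formula also holds, trivially, when a budget is zero. The function $L$ is scale invariant and nonincreasing in $y$. It satisfies

$$L(a,y)\ge a\,L(1,y)\qquad(0\le a\le1).\tag{1}$$

For $y>0$ this holds because $L(\cdot,y)$ is concave and vanishes at $0$. For $y=0$ it is immediate.

### B. The value of pre-committing

The payoffs following a pre-commitment are

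$$u_A(\boldsymbol p)=\max_{\mathcal M\subseteq\mathcal P,\ p_{\mathcal M}\le X_A}\Big\{v_{\mathcal M}+(\phi-v_{\mathcal P})L(X_A-p_{\mathcal M},X_B-p_{\mathcal P})\Big\}\tag{2}$$

and $u_B(\boldsymbol p)=\phi-u_A(\boldsymbol p)$. Equation (4) of [1] prints the coefficient as $\phi-v_{\mathcal M}$, but the rules of the game and the proofs there use $\phi-v_{\mathcal P}$.

As in [1], a *limit value* $\bar v\in[0,\phi]$ restricts $B$ to sets with $v_{\mathcal P}\le\bar v$. Taking $\bar v=\phi$ removes the restriction.

**Definition 1.** Let $\pi_B^*$ be the supremum of $u_B(\boldsymbol p)$ over all pre-commitments with $v_{\mathcal P}\le\bar v$. Player $B$ has an *incentive to pre-commit at $\boldsymbol v$* if $\pi_B^*>\pi_B^{\rm nom}$.

The following lemma is the core of the analysis. It allows the total $p_{\mathcal P}$ to exceed $X_A$.

**Lemma 2.1.** *If $\mathcal P\neq\varnothing$ and no entry of $\boldsymbol p$ is forcing, then $u_A(\boldsymbol p)>\phi L(X_A,X_B)$.*

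*Proof.* Rescale resources so that $X_A=1$ and $X_B=\gamma$. Rescale values so that $\phi=\gamma$. Write

$$p=p_{\mathcal P},\qquad y=\gamma-p,\qquad R=\gamma-v_{\mathcal P}.$$

If $\gamma\le1$, player $A$ can match everything. Since $L(1-p,\gamma-p)\ge L(1,\gamma)$ and $L(1,\gamma)<1$, it receives at least $v_{\mathcal P}+RL(1,\gamma)>\phi L(1,\gamma)$.

Now let $\gamma>1$, so that the payoff to beat is $1/2$. Withdrawing everywhere earns $w=RL(1,y)$, so we may assume $w\le1/2$. Put

$$\delta=p-v_{\mathcal P}=R-y.$$

We claim that

$$\delta\le w\qquad\text{and}\qquad\delta\le\max\Big\{0,\frac{1-y}{2}\Big\}.\tag{3}$$

If $y\ge1$, then $R/(2y)=w\le1/2$, so $\delta\le0$. If $y<1$, then $R(1-y/2)=w\le1/2$, so

$$R\le\frac1{2-y}\le\frac{1+y}2.$$

This gives $\delta\le(1-y)/2$ and $w-\delta=y(1-R/2)\ge0$, proving (3).

*Case 1: $p\le1$.* Here $y>1-p$, so $t:=L(1-p,y)=(1-p)/(2y)$ lies in $[0,1/2)$. Matching everything earns

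$$(p-\delta)+(y+\delta)t=\frac{1+p}{2}-\delta(1-t).$$

If $\delta\le0$, this is at least $(1+p-\delta)/2=(1+v_{\mathcal P})/2>1/2$. If $\delta>0$, then (3) gives $\delta\le(1-y)/2<p/2$, and the payoff again exceeds $1/2$.

*Case 2: $p>1$.* List $\mathcal P$ in nondecreasing order of $p_b-v_b$. The partial sums of these differences start at $0$, are first nonincreasing and then nondecreasing, and end at $\delta$. Hence every initial segment $\mathcal S$ satisfies

$$p_{\mathcal S}-v_{\mathcal S}\le\max\{0,\delta\}\le w.\tag{4}$$

Let $\mathcal S$ be the shortest initial segment with $p_{\mathcal S}>1$, and let $j$ be its last element. The response $\mathcal S\setminus\{j\}$ is affordable by minimality. The response $\{j\}$ is affordable because $p_j$ is not forcing. By (1) and (4), the payoffs of these two responses sum to at least

$$v_{\mathcal S}+(2-p_{\mathcal S})w\ \ge\ p_{\mathcal S}-w+(2-p_{\mathcal S})w\ =\ 1+(p_{\mathcal S}-1)(1-w)\ >\ 1.$$

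One of them therefore earns more than $1/2$. ∎

Let $m=\lceil\gamma\rceil-1$, the largest number of forcing entries that $B$ can afford. Let $s_k$ be the sum of the $k$ largest battlefield values, with $s_0=0$.

**Theorem 2.1.** *For all budgets, every symmetric valuation vector and every limit value,*

$$\pi_B^*=\phi-\min_{\substack{\mathcal H\subseteq\mathcal B\\ |\mathcal H|\le m,\ v_{\mathcal H}\le\bar v}}(\phi-v_{\mathcal H})\,L(1,\gamma-|\mathcal H|).\tag{5}$$

*This payoff is approached by placing $X_A+\epsilon$ on each battlefield of a minimizing set and letting $\epsilon\downarrow0$. In particular, when $\bar v=\phi$,*

$$\pi_B^*=\phi-\min_{0\le k\le\min\{m,n\}}(\phi-s_k)\,L(1,\gamma-k).\tag{6}$$

*Moreover, deleting all non-forcing entries from a pre-commitment never lowers $u_B$. It strictly raises $u_B$ if there is such an entry and the forcing entries do not exhaust $X_B$.*

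*Proof.* Take $X_A=1$. Given $\boldsymbol p$, let $\mathcal H$ be the set of battlefields with forcing entries. Then $|\mathcal H|\le m$ and $v_{\mathcal H}\le\bar v$. Against these entries alone, $A$ would receive

$$(\phi-v_{\mathcal H})L(1,\gamma-p_{\mathcal H}).\tag{7}$$

If $\mathcal P=\mathcal H$, then $u_A(\boldsymbol p)$ equals (7). The same holds if $p_{\mathcal H}=\gamma$, since $A$ then wins everything outside $\mathcal H$.

In the remaining case, consider the game on $\mathcal B\setminus\mathcal H$ with budgets $1$ and $\gamma-p_{\mathcal H}>0$. By (2), $u_A(\boldsymbol p)$ is $A$'s payoff in that game against the entries on $\mathcal P\setminus\mathcal H$. Lemma 2.1 shows that it strictly exceeds (7). This proves the claims about deletion.

Since $p_{\mathcal H}\ge|\mathcal H|$, the quantity (7) is at least $(\phi-v_{\mathcal H})L(1,\gamma-|\mathcal H|)$. Thus $\pi_B^*$ is at most the right side of (5).

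Conversely, every set $\mathcal H$ in (5) has $|\mathcal H|<\gamma$. Placing $1+\epsilon$ on each of its members is therefore feasible for small $\epsilon$. The resulting payoff (7) tends to $(\phi-v_{\mathcal H})L(1,\gamma-|\mathcal H|)$. ∎

Although (5) ranges over many sets, very few matter for the existence of an incentive. For $\gamma>1$, define

$$\tau_k=1-\frac{L(1,\gamma)}{L(1,\gamma-k)}=\begin{cases}\dfrac k\gamma,&1\le k<m,\\[8pt] 1-\dfrac1{\gamma(m+2-\gamma)},&k=m.\end{cases}$$

**Theorem 2.2.** *Let valuations be symmetric. If $\gamma\le1$, player $B$ has no incentive to pre-commit. If $\gamma>1$, it has an incentive at $\boldsymbol v$ if and only if at least one of the following holds:*

*(i) some battlefield $b$ satisfies $\tau_1\phi<v_b\le\bar v$;*

*(ii) $m\le n$ and $\tau_m\phi<s_m\le\bar v$.*

The Appendix contains the proof.

### C. Discussion and consequences

*Comparison with the earlier theorem.* Since $\tau_m\ge\tau_1$, for $n\ge2$ some valuation vector admits an incentive exactly when $\bar v>\tau_1\phi$. We have $\tau_1=1-\frac1{\gamma(3-\gamma)}$ for $1<\gamma\le2$, and $\tau_1=1/\gamma$ for $\gamma\ge2$. These are the thresholds of [1, Thm. 2.1]. That statement groups the endpoint $\gamma=1$ with the stronger-player case. Theorem 2.2 shows that there is no incentive at this endpoint.

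*Several battlefields can succeed where one fails.* Take $\gamma=5/2$, $\boldsymbol v=(2/5,2/5,1/5)$ and $\bar v=1$. Then $\tau_1=2/5$, so no single-battlefield pre-commitment is profitable. However, $s_2=4/5>11/15=\tau_2$. Forcing the first two battlefields raises $B$'s payoff from $0.8$ to arbitrarily close to $0.85$.

*Hidden responses.* Suppose $B$ does not observe $\mathcal M$. Player $A$ may then randomize over affordable sets jointly with its stage-3 allocation. Its expected-budget constraint may be imposed either conditionally on $\mathcal M$ or overall.

**Corollary 2.1.** *With symmetric valuations and hidden responses, the supremum of the payoffs that $B$ can guarantee is still (5). Theorem 2.2 therefore holds unchanged.*

*Proof.* Against any $\boldsymbol p$, player $A$ can choose a maximizer of (2) with certainty and then use an optimal strategy of the remaining constant-sum game. This guarantees it $u_A(\boldsymbol p)$ whatever $B$ observes, so $B$ cannot guarantee more than (5). If all entries are forcing, the only affordable response is $\varnothing$, and hiding it changes nothing. Such pre-commitments approach (5). ∎

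*Computation.* Formula (6) and the tests in Theorem 2.2 require only a sort and $O(n)$ arithmetic operations. Finding the size of the gain under a limit value is harder.

**Corollary 2.2.** *With symmetric valuations and $\bar v$ part of the input, computing $\pi_B^*$ exactly is NP-hard.*

*Proof.* Take a Subset Sum instance with positive integers $v_1,\dots,v_n$ and integer target $T<\phi$. Set $\bar v=T$ and $\gamma=n(\phi+2)$. By (5),

$$\phi-\pi_B^*=\min_{v_{\mathcal H}\le T}\frac{\phi-v_{\mathcal H}}{2(\gamma-|\mathcal H|)}.$$

If some subset sums to $T$, this is at most $\frac{\phi-T}{2(\gamma-n)}$. Otherwise it is at least $\frac{\phi-T+1}{2\gamma}$, which is strictly larger because $\gamma>n(\phi-T+1)$. ∎

## III. Pre-commitments by a weaker player with asymmetric valuations

We now ask how much asymmetry a weaker player needs in order to gain, and how much it can gain. Throughout, $X_A=1$, $X_B=\gamma<1$, and there is no limit value. Let $\phi_B=\sum_bv_{B,b}$.

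### A. Equilibria of the nominal game

For $x>0$, put $z_b=r_bx$ and

$$N(x)=\sum_bv_{A,b}\min\{1,z_b^2\},\qquad D(x)=\sum_bv_{A,b}\min\{z_b,1/z_b\},\qquad\Gamma(x)=\frac{N(x)}{D(x)}.$$

**Fact 3.1** ([4]). *Consider a General Lotto game with positive valuations in which the ratio of $B$'s budget to $A$'s is $\rho>0$. Its equilibria, identified by their marginal distributions, correspond to the solutions $x>0$ of $\Gamma(x)=\rho$. In the equilibrium corresponding to $x$, player $B$ wins battlefield $b$ with probability $L(z_b,1)$.*

Here $x$ is the ratio $\lambda_A/\lambda_B$ of the budget multipliers, which is $1/\sigma$ in the notation of [1]. By $A$'s *loss* we mean the expected value to $A$ of the battlefields that $B$ wins. We use three observations.

First, $\Gamma(x)$ is a weighted average of the $z_b$, because $\min\{1,z^2\}=z\min\{z,1/z\}$. The nominal equilibrium equation can thus be written

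$$\sum_bv_{A,b}f(z_b)=0,\qquad f(z):=(z-\gamma)\min\{z,1/z\}.\tag{8}$$

Second, where all $z_b\le1$ we have $\Gamma(x)=x/\bar r$, with

$$\bar r=\frac{\sum_b v_{A,b}r_b^2}{\sum_b v_{A,b}r_b}\ge\min_b r_b.$$

This range therefore contains at most one solution, namely $x=\rho\bar r$. At that solution,

$$B\text{'s payoff}=\frac{\rho\phi_B}{2},\qquad A\text{'s loss}=\frac{\rho\phi_B}{2\bar r}.\tag{9}$$

Third, every nominal equilibrium pays $B$ at least $\gamma\phi_B/2$. It can guarantee this amount with its optimal strategy from the symmetric game with valuations $\boldsymbol v_B$.

Our constructions share a two-battlefield component. For $0<c\le1$ and $0<\eta<1$, let $G(c,\eta)$ consist of battlefields $2$ and $3$ with

$$(v_{A,2},v_{A,3})=(1,c\eta^2),\qquad(v_{B,2},v_{B,3})=(\eta,c\eta^2).$$

**Lemma 3.1.** *In $G(c,\eta)$, the function $\Gamma$ is a strictly increasing bijection of $(0,\infty)$. The equilibrium is therefore unique at every budget ratio.*

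*Proof.* We have $z_2=\eta x$ and $z_3=x$. The continuous function $\Gamma$ is a positive multiple of $x$ on each of $(0,1]$ and $[1/\eta,\infty)$. Between these intervals,

$$\Gamma(x)=\frac{\eta x(x^2+c)}{x^2+c\eta},\qquad E(x):=\frac{x\Gamma'(x)}{\Gamma(x)}=1+\frac{2x^2}{x^2+c}-\frac{2x^2}{x^2+c\eta}.\tag{10}$$

Since $c\le1\le x$, the second term of $E(x)$ is at least $1$. The subtracted term is less than $2$, so $E(x)>0$. ∎

### B. Sharp limits on the benefit of pre-committing

In the results below, every stage-3 game that can follow the pre-commitment under discussion has unique equilibrium payoffs. The upper bounds hold for every optimal response of $A$, and in the constructions that response is unique.

**Theorem 3.1.** *(a) If $\gamma<1$ and $\kappa\gamma\le1$, the nominal equilibrium is unique, and every pre-commitment with $\mathcal P\ne\varnothing$ gives $B$ strictly less than its nominal payoff.*

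*(b) For every $\epsilon>0$, there is a three-battlefield game with $\gamma<1$ and $\kappa\gamma<1+\epsilon$ in which a pre-commitment gives $B$ strictly more than the unique nominal equilibrium.*

*Proof of (a).* Consider any nonempty set of battlefields and any budget ratio $0<\rho\le\gamma$. At a solution of $\Gamma(x)=\rho$, some $z_b$ is at most $\rho$. Hence every $z_b$ is at most $\kappa\rho\le1$. The equilibrium is thus unique and (9) applies. It also applies, trivially, when $\rho=0$. In particular, $B$'s nominal payoff is $\gamma\phi_B/2$.

Player $A$ can afford to match all of $\mathcal P$. If $\mathcal P=\mathcal B$, it does so and $B$ gets nothing. Otherwise, let $R<\phi_B$ be the value of $\mathcal B\setminus\mathcal P$ to $B$, and compute $\bar r$ on that set. Let $\mathcal M$ be an optimal response and put $\mathcal W=\mathcal P\setminus\mathcal M$. The budget ratios after matching $\mathcal M$ and after matching $\mathcal P$ are

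$$\rho_1=\frac{\gamma-p_{\mathcal P}}{1-p_{\mathcal M}}\ \le\ \rho_2=\frac{\gamma-p_{\mathcal P}}{1-p_{\mathcal P}}\ \le\ \gamma.$$

Optimality of $\mathcal M$ and (9) give $\sum_{b\in\mathcal W}v_{A,b}\le(\rho_2-\rho_1)R/(2\bar r)$. Multiplying by $\max_b r_b$, we obtain

$$\sum_{b\in\mathcal W}v_{B,b}\le\frac{\kappa R}{2}(\rho_2-\rho_1)=\frac R2\cdot\frac{\kappa\rho_2\,p_{\mathcal W}}{1-p_{\mathcal M}}\le\frac R2\cdot\frac{p_{\mathcal W}}{1-p_{\mathcal M}}.$$

Adding the stage-3 payoff $\rho_1R/2$ shows that $B$ receives at most

$$\frac R2\cdot\frac{\gamma-p_{\mathcal M}}{1-p_{\mathcal M}}\le\frac{\gamma R}2<\frac{\gamma\phi_B}2.\qquad∎$$

Part (b) and the next two results are proved in the Appendix. Part (a) with $\kappa=1$ contains the weaker-player statement of [1, Thm. 2.1]. With enough asymmetry, that statement fails as completely as it can.

**Theorem 3.2.** *For every $\gamma\in(0,1)$ and $\epsilon>0$, there is a three-battlefield game whose unique nominal equilibrium pays $B$ exactly $\gamma\phi_B/2$, while a pre-commitment to one battlefield pays it at least $(1-\epsilon)\phi_B$. Consequently, over all positive valuations, the supremum of the ratio of $B$'s pre-commitment payoff to its best nominal equilibrium payoff is $2/\gamma$.*

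In the construction, $A$ can afford to match. It declines because its loss on the other two battlefields is very sensitive to the budget it retains. Unless the budgets are close, three battlefields are needed to approach the factor $2/\gamma$.

**Proposition 3.1.** *If $n=2$ and $\gamma\le2\sqrt2-2$, no pre-commitment gives $B$ more than twice its best nominal equilibrium payoff.*

## IV. Conclusion

We determined the value of one round of public pre-commitment in every General Lotto game with symmetric valuations. Only amounts exceeding the opponent's entire budget are useful, two tests decide whether a gain exists, and hiding the response leaves the value unchanged. Under asymmetric valuations, a weaker player cannot gain when $\kappa\gamma\le1$, while in general its improvement factor can approach $2/\gamma$. An exact formula for each asymmetric instance remains open.

## Appendix

**Proof of Theorem 2.2.** If $\gamma\le1$, then $m=0$ and (5) equals the nominal payoff.

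Let $\gamma>1$. By (5), an incentive exists exactly when some set $\mathcal H$ of size $k\in\{1,\dots,m\}$ satisfies

$$\tau_k\phi<v_{\mathcal H}\le\bar v.\tag{11}$$

Thus (i) and (ii) are each sufficient.

Suppose (11) holds and (i) fails. Then $m\ge k\ge2$, so $\tau_1=1/\gamma$. Rescale values so that $\phi=\gamma$. Each $b\in\mathcal H$ has $v_b\le\bar v$, so the failure of (i) gives $v_b\le1$. Hence $v_{\mathcal H}\le k$. For $k<m$ this contradicts (11), so $k=m$.

Put $y=\gamma-m\in(0,1]$ and $R=\gamma-v_{\mathcal H}$. By (11),

$$R<\frac1{2-y}\le\frac{1+y}2.$$

Every $b\in\mathcal H$ therefore satisfies

$$v_b\ge v_{\mathcal H}-(m-1)=1+y-R>R.$$

Every battlefield outside $\mathcal H$ is worth at most $R$. So $\mathcal H$ consists of the $m$ most valuable battlefields, and (ii) holds. ∎

**Proof of Theorem 3.1(b).** Fix $0<c<\min\{1,\epsilon/2\}$ and $x_0=1+c$. For $\eta<1/x_0$, consider $G(c,\eta)$. The functions $N,D,\Gamma$ below refer to this component. Set $\gamma=\Gamma(x_0)$, $E_0=E(x_0)$ and $D_0=D(x_0)$.

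By (10), as $\eta\to0$ we have $\gamma\to0$ and $E_0\to(x_0^2-c)/(x_0^2+c)\in(0,1)$. Fix $\eta$ small enough that

$$\gamma<1,\qquad q:=\frac{1-\gamma/x_0}{E_0}>1.$$

Add a battlefield $1$ worth $t>0$ to both players. Then $\kappa=1/\eta$, and (10) gives

$$\kappa\gamma<x_0+c/x_0<1+2c<1+\epsilon.$$

We compare payoffs as $t\downarrow0$ with all other parameters fixed.

*The component.* For $x$ near $x_0$, player $B$'s payoff and $A$'s loss on battlefields $2,3$ are, respectively,

$$\frac{\eta^2x}2+c\eta^2\Big(1-\frac1{2x}\Big)\qquad\text{and}\qquad\frac{\eta x}2+c\eta^2\Big(1-\frac1{2x}\Big).$$

Their derivatives are $N(x)/(2x^2)$ and $D(x)/(2x)$. Write $\Pi(\rho)$ and $\Lambda(\rho)$ for these two quantities as functions of $\rho=\Gamma(x)$. Since $\Gamma'(x_0)=E_0\gamma/x_0>0$, both are smooth near $\gamma$, with

$$\Pi'(\gamma)=\frac{D_0}{2x_0E_0},\qquad\Lambda'(\gamma)=\frac{D_0}{2\gamma E_0}.$$

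*The nominal game.* Because $r_1=r_3=1$, its equilibrium equation is that of $G(c+t/\eta^2,\eta)$. For small $t$, Lemma 3.1 gives a unique solution $x(t)$. The equation $N(x)+t=\gamma(D(x)+t/x)$ rearranges to

$$\Gamma(x)=\gamma-\frac{t(1-\gamma/x)}{D(x)}.$$

The implicit function theorem gives $x(t)=x_0+O(t)$. Player $B$'s nominal payoff is therefore

$$\Pi\big(\Gamma(x(t))\big)+t\Big(1-\frac1{2x(t)}\Big)=\Pi(\gamma)+t-\frac{1+q}{2}\cdot\frac t{x_0}+o(t).\tag{12}$$

*The pre-commitment.* Fix $\beta$ with $1<\beta<(1+q)/2$, and place $p=2\beta E_0t/D_0$ on battlefield $1$. Matching rather than withdrawing increases $A$'s stage-3 loss by

$$\Lambda\Big(\frac{\gamma-p}{1-p}\Big)-\Lambda(\gamma-p)=\gamma p\,\Lambda'(\gamma)+o(t)=\beta t+o(t).$$

For small $t$ this exceeds $t$, so $A$ strictly prefers to withdraw. Player $B$ then receives

$$t+\Pi(\gamma-p)=\Pi(\gamma)+t-\frac{\beta t}{x_0}+o(t),$$

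which exceeds (12) for small $t$. ∎

**Proof of Theorem 3.2.** Every nominal equilibrium pays $B$ at least $\gamma\phi_B/2$, and no outcome pays more than $\phi_B$. The ratio is thus at most $2/\gamma$.

For the construction, let $\eta=\gamma/3$. For a large $K>1$, set

$$\boldsymbol v_A=(2\eta^2,\ 1,\ \eta^2),\qquad\boldsymbol v_B=(2K\eta^2,\ \eta,\ \eta^2).$$

Battlefields $2,3$ form $G(1,\eta)$, and $(z_1,z_2,z_3)=(Kx,\eta x,x)$.

*The nominal game.* Dividing (8) by $\eta^2$ gives

$$2f(Kx)+Q(x)=0,\qquad Q(x):=\frac{f(\eta x)}{\eta^2}+f(x).\tag{13}$$

Direct expansion shows that

$$Q(x)+2=\begin{cases}2(1-x)^2+(1-\gamma)x,&0<x\le1,\\[4pt] \dfrac{(x-1)^3+1-\gamma}{x},&1\le x\le3.\end{cases}$$

Also $Q(x)>0$ for $x\ge3$, since then $\eta x\ge\gamma$ and $x>\gamma$. Hence $Q\ge-2+\theta$ everywhere, for some $\theta>0$ depending only on $\gamma$. On $(0,1]$ we further have $Q(x)=2x^2-(3+\gamma)x\ge-4x$.

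Let $x\ge1/K$, so that $f(Kx)=1-\gamma/(Kx)$.

- If $x<(1-\gamma)/2$, the left side of (13) is at least $2(1-\gamma)-4x>0$.
- If $x\ge(1-\gamma)/2$, it is at least $\theta-\frac{4\gamma}{K(1-\gamma)}$, which is positive for large $K$.

The left side of (13) is negative near $0$. So solutions exist, and all lie in $(0,1/K)$, where every $z_b<1$. The equilibrium is therefore unique, and by (9) it pays $B$ exactly $\gamma\phi_B/2$.

*The pre-commitment.* Place $p=\eta(1+3\eta)/(1+\eta)\in(0,\gamma)$ on battlefield $1$. The budget ratios after withdrawing and after matching are

$$\gamma-p=\frac{2\eta}{1+\eta}\qquad\text{and}\qquad\frac{\gamma-p}{1-p}=\frac{2\eta}{1-3\eta^2}.$$

Let $\Gamma$ now refer to $G(1,\eta)$. By (10), withdrawing leads to the equilibrium $x=1$.

To locate the equilibrium after matching, put $\hat x=1+4\eta<1/\eta$. Then

$$2(\hat x^2+\eta)-(1-3\eta^2)\hat x(\hat x^2+1)=2\eta\Big[(1-5\eta)^2(1+2\eta)+\eta(3-13\eta+22\eta^2)+96\eta^4\Big].$$

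The right side is positive, since $3-13\eta+22\eta^2$ has negative discriminant. Thus $\Gamma(\hat x)<2\eta/(1-3\eta^2)$. By Lemma 3.1, matching leads to an equilibrium with $x>\hat x$.

Matching therefore raises $A$'s loss on battlefield $2$ by more than $\eta(\hat x-1)/2=2\eta^2=v_{A,1}$. It raises the loss on battlefield $3$ as well. So $A$ strictly prefers to withdraw, and $B$ receives at least $2K\eta^2$ out of $\phi_B=2K\eta^2+\eta+\eta^2$. This share tends to $1$ as $K\to\infty$. ∎

**Proof of Proposition 3.1.** If $B$ pre-commits to both battlefields, $A$ matches both and $B$ gets nothing. So suppose that $B$ places $p$ on battlefield $1$ only. On a single battlefield with budget ratio $\rho\le1$, Fact 3.1 gives $B$ a winning probability of $\rho/2$. If $A$ matches, $B$ thus gets at most $\gamma v_{B,2}/2$, which is below every nominal equilibrium payoff.

If $A$ withdraws, $B$ gets at most $U:=v_{B,1}+\gamma v_{B,2}/2$. Put $s=\sqrt{1-\gamma}$, so that $s\ge\sqrt2-1$. Optimality of withdrawing requires

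$$\frac{v_{A,1}}{v_{A,2}}\le\frac{p(\gamma-p)}{2(1-p)}=\frac12\Big(1+s^2-(1-p)-\frac{s^2}{1-p}\Big)\le\frac{(1-s)^2}2=\frac{\gamma^2}{2(1+s)^2}\le\frac{\gamma^2}4.$$

Since $f<1$ and $f(\gamma/2)=-\gamma^2/4$, the sum in (8) is negative when $z_2=\gamma/2$. It is positive for large $x$. Hence some nominal equilibrium has $z_2>\gamma/2$.

If $z_1\ge1$ in this equilibrium, it pays $B$ at least $v_{B,1}/2+\gamma v_{B,2}/4=U/2$. If $z_1<1$, then

$$\frac{v_{B,1}}{v_{B,2}}=\frac{v_{A,1}z_1}{v_{A,2}z_2}<\frac\gamma2.$$

In that case $U<\gamma v_{B,2}<\gamma\phi_B$, which is at most twice any nominal equilibrium payoff. ∎
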